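\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{{\bm x}}
\newcommand{\X}{{\bm X}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\uu}{{\bm u}}
\newcommand{\w}{{\bm w}}
\newcommand{\G}{\mathcal{G}^\alpha}
\newcommand{\N}{\mathcal{N}^\alpha}
\newcommand{\Qind}{\mathcal{Q}_{\mathrm{ind}}}
\newcommand{\mumax}{\mu_{\max}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the Validity and Order-Conditional Optimality\\ of Gaffke's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_1, \ldots, X_n$ be independent and non-negative. Bissias and Learned-Miller showed that Gaffke's bound is the largest valid lower confidence bound on $\max_i E[X_i]$ that respects Gaffke's ordering of samples. The hard part of this statement is that the bound is valid at all, which they take from a theorem of Vlassis and Thomas. We give a short proof of the whole result, validity included. The main step is a four-line inequality that eliminates one variable at a time. Its only analytic input is that a certain ratio of two affine functions is monotone.
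\end{abstract}

\section{Introduction}

We give a self-contained proof of the main theorem of Bissias and Learned-Miller~\cite[Theorem~7 and Corollary~2]{BL}. It says that Gaffke's lower confidence bound~\cite{Gaffke} on the maximum marginal mean of a product law equals the Buehler bound~\cite{Buehler} for its own sample order, that the defining infimum is approached by i.i.d.\ two-point laws, and that the bound is therefore conditionally optimal. The same holds in the i.i.d.\ and common-mean submodels.

The equality consists of two inequalities of very different depth. That the Buehler bound is at most Gaffke's follows by testing against two-point laws. We keep this argument from~\cite{BL}, and it needs none of the general theory of rejection families developed there. The reverse inequality amounts to the validity of Gaffke's bound. This was conjectured in 2005 and proved in 2026 in an eight-page paper of Vlassis and Thomas~\cite{VT}, which~\cite{BL} cites. We know of no other proof, and our work goes into simplifying this half.

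Our argument owes much to that of Vlassis and Thomas.\footnote{We describe their proof from memory and have not been able to check the description against their text.} They reduce to two-point variables, sort these by their lower values, and use differences of Gaffke's statistic to put a probability measure on each maximal chain of outcomes. They then build a chain whose measure dominates the product law for a given increasing payoff. Each new variable is inserted at a random position, and the resulting movement of mass is controlled by a transfer lemma, proved from an identity for exponential shifts and a likelihood-ratio inequality. We retain the reduction, the sorting, the exponential identity and the use of log-concavity. Our interpolation weights correspond to their insertion probabilities, and Proposition~\ref{prop:weights} takes the place of their transfer lemma.

There are two simplifications. First, we construct no chains, auxiliary measures, random insertions or transport of mass. We argue on the dual side, with a \emph{potential} that is initially Gaffke's statistic truncated at $\alpha$. Linear interpolation turns a potential into a potential in one variable fewer (Proposition~\ref{prop:eliminate}), and when all observations have been eliminated, its defining inequality is the coverage guarantee. Second, both inequalities needed for this step come from the sign of a single derivative, which is that of $\varphi\varphi'' - (\varphi')^2$ for a log-concave density $\varphi$.

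Among related works, Zhu and Duchi~\cite{ZD} use dual certificates of another kind, built from leave-one-out multipliers, to validate other tests for non-negative means. Ming et al.~\cite{Ming} start from the Vlassis--Thomas theorem and show that Gaffke's test is inadmissible when competitors need not respect its order.

\section{Preliminaries}

Fix $n \geq 1$ and $\alpha \in (0,1)$. Let $\Omega \coloneqq \mathbb{R}_+^n$, and let $\Qind$ be the class of Borel product laws on $\Omega$. For $Q \in \Qind$ and $\X \sim Q$, put $\mumax[Q] \coloneqq \max_i E_Q[X_i] \in [0,\infty]$. Throughout, $\xi_0, \xi_1, \ldots$ are independent exponential variables of mean one. The next three definitions follow~\cite{BL}.

\begin{definition}
Let $\mathcal{Q} \subseteq \Qind$. A measurable $\psi: \Omega \to [-\infty,\infty]$ is \emph{$\mathcal{Q}$-valid} if $Q[\psi(\X) > \mumax[Q]] \leq \alpha$ for all $Q \in \mathcal{Q}$.
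\end{definition}

\begin{definition}
Let $\lambda$ be the uniform probability on $\Delta \coloneqq \{\uu: 0 \leq u_1 \leq \cdots \leq u_n \leq 1\}$. Write $x_{(1)} \leq \cdots \leq x_{(n)}$ for the sorted entries of $\x \in \Omega$, and set $c(\x,\uu) \coloneqq \sum_{i=1}^n x_{(i)}(u_{i+1} - u_i)$, with $u_{n+1} \coloneqq 1$. \emph{Gaffke's bound} is
\begin{equation*}
\G(\x) \coloneqq \inf\big\{c(\x,\uu): \uu \in \Delta,\ \lambda[\w: c(\x,\w) \leq c(\x,\uu)] > \alpha\big\}.
\end{equation*}
\end{definition}

\begin{definition}
The \emph{upper set} of $\x$ in the Gaffke order is $\Omega(\x) \coloneqq \{\y \in \Omega: \G(\y) \geq \G(\x)\}$. The \emph{nested}, or Buehler, bound for this order is
\begin{equation*}
\N(\x;\mathcal{Q}) \coloneqq \inf\{\mumax[Q]: Q \in \mathcal{Q},\ Q[\Omega(\x)] > \alpha\}.
\end{equation*}
A statistic $\psi$ is \emph{consistent} with the order if $\psi(\y) \geq \psi(\x)$ whenever $\y \in \Omega(\x)$. It is \emph{conditionally optimal} over $\mathcal{Q}$ if it is the pointwise largest statistic that is both consistent and $\mathcal{Q}$-valid.
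\end{definition}

We first record some known properties of $\G$; see~\cite{BL,LT}.

\begin{proposition}
\label{prop:quantile}
Let $W_i \coloneqq \xi_i/(\xi_0 + \cdots + \xi_n)$. Then
\begin{equation}
\label{eq:quantile}
\G(\x) = \inf\Big\{t \in \mathbb{R}: \PP\Big[\sum_{i=1}^n x_i W_i \leq t\Big] > \alpha\Big\}.
\end{equation}
Moreover, $\G$ is finite, non-negative and continuous, and $\G(s,\ldots,s) = s\alpha^{1/n}$ for $s \geq 0$.
\end{proposition}

\begin{proof}
Uniform spacings have the law of the exchangeable vector $(W_0,\ldots,W_n)$, so $c(\x,\cdot)$ has the law of $\sum_{i=1}^n x_iW_i$. The range of $c(\x,\cdot)$ is all of $[0,x_{(n)}]$, as one sees by taking $u_1 = \cdots = u_n$. This gives Equation~\ref{eq:quantile} and $0 \leq \G(\x) \leq x_{(n)}$. Equation~\ref{eq:quantile} implies $|\G(\x) - \G(\y)| \leq \max_i |x_i - y_i|$. Finally, $c((s,\ldots,s),\uu) = s(1-u_1)$, and $\lambda[1-u_1 \leq t] = t^n$ for $t \in [0,1]$.
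\end{proof}

\section{Validity}

In this section we show that $\G$ is $\Qind$-valid. We work with Gaffke's test statistic in its exponential form.

\begin{definition}
For a real vector $\y = (y_0,\ldots,y_m)$ of any length, let
\begin{equation*}
S_\y \coloneqq y_0\xi_0 + \cdots + y_m\xi_m, \qquad K(\y) \coloneqq \PP[S_\y \leq 0].
\end{equation*}
\end{definition}

The function $K$ is Borel, symmetric and non-increasing in each entry, and zero entries do not affect it. We need two classical facts about adding an exponential summand. The second is a special case of a theorem of Ibragimov~\cite{Ibragimov}. We write $\partial$ for differentiation.

\begin{proposition}
\label{prop:exp}
Let $T$ be independent of $\xi_0$ and have a continuous distribution function $F$. Let $r \neq 0$, and let $F_r$ be the distribution function of $T + r\xi_0$.
\begin{itemize}
\item[(i)] $F_r$ has one more continuous derivative than $F$, and $F = (1 + r\partial)F_r$.
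\item[(ii)] If $T$ has a positive log-concave density on $\mathbb{R}$, then so does $T + r\xi_0$.
\end{itemize}
\end{proposition}

\begin{proof}
By reflection we may take $r > 0$. Then $F_r(s) = r^{-1}e^{-s/r}\int_{-\infty}^s e^{v/r}F(v)\,dv$, which gives (i). The same formula relates the densities. So for (ii) it is enough that $I(s) \coloneqq \int_{-\infty}^s w(v)\,dv$ be log-concave, where $w(v) \coloneqq e^{v/r}F'(v)$. This holds because $I(s)/I'(s) = \int_0^\infty w(s-v)/w(s)\,dv$ is non-decreasing in $s$, by the log-concavity of $w$.
\end{proof}

For the next two propositions, fix $a_0 \geq a_1 \geq \cdots \geq a_k > 0$ and $b_0,\ldots,b_k > 0$.

\begin{definition}
For $0 \leq m \leq k$, let $C_m \coloneqq \prod_{i=0}^m \{-a_i, b_i\}$. An \emph{edge} $\y \to \y'$ of $C_m$ raises one entry from $-a_i$ to $b_i$ and leaves the others unchanged. A \emph{potential} for $g: C_m \to \mathbb{R}$ is a function $\Phi: C_m \to [0,\alpha]$ such that
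\begin{equation}
\label{eq:potential}
\Phi(\y) - \Phi(\y') \geq g(\y)\,[K(\y) - K(\y')] \qquad \text{for every edge } \y \to \y'.
\end{equation}
\end{definition}

The basic example is that $\min\{K,\alpha\}$ is a potential for the indicator $\mathbf{1}\{K \leq \alpha\}$. Indeed, since $K(\y') \leq K(\y)$, the two sides of Inequality~\ref{eq:potential} agree when $K(\y) \leq \alpha$. Otherwise the right side is zero and the left side is non-negative.

We will show that the last entry of $g$ can be averaged out without losing the existence of a potential. Fix $1 \leq m \leq k$ and abbreviate $a \coloneqq a_m$, $b \coloneqq b_m$ and $p \coloneqq a/(a+b)$. The mean-zero law on $\{-a,b\}$ gives mass $p$ to $b$. For $\z \in C_{m-1}$ we have $K(\z,-a) \geq K(\z) \geq K(\z,b)$ and
\begin{equation}
\label{eq:gap}
K(\z,-a) - K(\z,b) = \PP[-b\xi_m < S_\z \leq a\xi_m] > 0.
\end{equation}
Hence there is a unique weight $\theta(\z) \in [0,1]$ with
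\begin{equation}
\label{eq:theta}
K(\z) = (1-\theta(\z))\,K(\z,-a) + \theta(\z)\,K(\z,b).
\end{equation}

\begin{proposition}
\label{prop:weights}
For every edge $\z \to \z'$ of $C_{m-1}$,
\begin{equation*}
\theta(\z') \geq \theta(\z)
\qquad \text{and} \qquad
\theta(\z')\,[K(\z,b) - K(\z',b)] \geq p\,[K(\z) - K(\z')].
\end{equation*}
\end{proposition}

\begin{proof}
Suppose that the edge raises $-a_i$ to $b_i$. Let $F$ be the distribution function of $S_{(\z,\,b_i,\,-a,\,b)}$, and let $\varphi \coloneqq F'$. The last two summands together have density $\min\{e^{s/a},e^{-s/b}\}/(a+b)$, which is continuous, positive and log-concave. There are at least two other summands, so by Proposition~\ref{prop:exp} the density $\varphi$ is positive, log-concave and twice continuously differentiable. Thus $\varphi\varphi'' \leq (\varphi')^2$.

By Proposition~\ref{prop:exp}(i), deleting an entry $r$ applies $1 + r\partial$ to the distribution function. Therefore
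\begin{align*}
K(\z,-a) &= (1+b_i\partial)(1+b\partial)F(0), \\
K(\z,b) &= (1+b_i\partial)(1-a\partial)F(0), \\
K(\z) &= (1+b_i\partial)(1-a\partial)(1+b\partial)F(0),
\end{align*}
and the same formulas hold for $\z'$ with $-a_i$ in place of $b_i$. Define the affine functions
\begin{equation*}
A(r) \coloneqq (1+r\partial)\varphi(0), \qquad B(r) \coloneqq (1+r\partial)(1+b\partial)\varphi(0).
\end{equation*}
Subtracting the formulas in pairs gives
\begin{align*}
K(\z,-a) - K(\z) &= aB(b_i), & K(\z,-a) - K(\z,b) &= (a+b)A(b_i), \\
K(\z',-a) - K(\z') &= aB(-a_i), & K(\z',-a) - K(\z',b) &= (a+b)A(-a_i), \\
K(\z) - K(\z') &= (a_i+b_i)B(-a), & K(\z,b) - K(\z',b) &= (a_i+b_i)A(-a).
\end{align*}
By Inequality~\ref{eq:gap}, $A$ is positive at both ends of $[-a_i,b_i]$, and hence throughout. This interval contains $-a$ because $a_i \geq a$. With $\rho \coloneqq B/A$, the three rows read
\begin{equation*}
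\theta(\z) = p\,\rho(b_i), \qquad \theta(\z') = p\,\rho(-a_i), \qquad \frac{K(\z) - K(\z')}{K(\z,b) - K(\z',b)} = \rho(-a).
\end{equation*}
Both claims follow because $\rho$ is largest at the left end of the interval:
\begin{equation*}
\rho'(r) = b\,\frac{\varphi(0)\varphi''(0) - \varphi'(0)^2}{A(r)^2} \leq 0. \qedhere
\end{equation*}
\end{proof}

\begin{proposition}
\label{prop:eliminate}
If $g: C_m \to \mathbb{R}$ is non-decreasing in each entry and has a potential, then the same is true of the function $\bar g(\z) \coloneqq (1-p)\,g(\z,-a) + p\,g(\z,b)$ on $C_{m-1}$.
\end{proposition}

\begin{proof}
Clearly $\bar g$ is non-decreasing. Given a potential $\Phi$ for $g$, define
\begin{equation*}
\bar\Phi(\z) \coloneqq (1-\theta(\z))\,\Phi(\z,-a) + \theta(\z)\,\Phi(\z,b) \in [0,\alpha].
\end{equation*}
Fix an edge $\z \to \z'$ of $C_{m-1}$, and with it the constants $\gamma \coloneqq g(\z,-a)$ and $\beta \coloneqq g(\z,b) - \gamma \geq 0$. Put $H \coloneqq \Phi - \gamma K$ on $C_m$ and $\bar H \coloneqq \bar\Phi - \gamma K$ on $C_{m-1}$. On three edges of $C_m$, Inequality~\ref{eq:potential} says that
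\begin{gather}
H(\z,-a) \geq H(\z,b), \label{eq:vertical} \\
H(\z,-a) \geq H(\z',-a), \qquad H(\z,b) \geq H(\z',b) + \beta\,[K(\z,b) - K(\z',b)]. \label{eq:horizontal}
\end{gather}
Consequently,
\begin{align*}
\bar H(\z) &= (1-\theta(\z))\,H(\z,-a) + \theta(\z)\,H(\z,b) && \text{Equation~\ref{eq:theta}} \\
&\geq (1-\theta(\z'))\,H(\z,-a) + \theta(\z')\,H(\z,b) && \text{Inequality~\ref{eq:vertical}, Proposition~\ref{prop:weights}} \\
&\geq \bar H(\z') + \beta\,\theta(\z')\,[K(\z,b) - K(\z',b)] && \text{Inequalities~\ref{eq:horizontal}, Equation~\ref{eq:theta}} \\
&\geq \bar H(\z') + \beta p\,[K(\z) - K(\z')] && \text{Proposition~\ref{prop:weights}.}
\end{align*}
Since $\gamma + \beta p = \bar g(\z)$, this is Inequality~\ref{eq:potential} for $\bar\Phi$ and $\bar g$.
\end{proof}

\begin{theorem}[Vlassis and Thomas~\cite{VT}]
\label{thm:valid}
Gaffke's bound $\G$ is $\Qind$-valid.
\end{theorem}

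\begin{proof}
Let $\X \sim Q \in \Qind$ and $\mu \coloneqq \mumax[Q]$. If $\mu$ is $0$ or $\infty$, then $\G(\X) \leq \mu$ almost surely by Proposition~\ref{prop:quantile}. So assume that $0 < \mu < \infty$. By Equation~\ref{eq:quantile}, $\G(\x) > \mu$ implies
\begin{equation*}
K(-\mu, x_1-\mu, \ldots, x_n-\mu) = \PP\Big[\sum_{i=1}^n x_iW_i \leq \mu\Big] \leq \alpha.
\end{equation*}
The variables $Y_i \coloneqq X_i - E_Q[X_i]$ satisfy $Y_i \geq X_i - \mu \geq -\mu$. As $K$ is non-increasing, it suffices to prove that
\begin{equation}
\label{eq:goal}
\PP[K(-\mu,Y_1,\ldots,Y_n) \leq \alpha] \leq \alpha
\end{equation}
for all independent mean-zero variables $Y_i \geq -\mu$.

Suppose first that each $Y_i$ takes at most two values. After discarding those that vanish identically and reordering, we have $Y_i \in \{-a_i,b_i\}$ for $1 \leq i \leq k$, where $\mu \geq a_1 \geq \cdots \geq a_k > 0$ and $b_i > 0$. Set $a_0 = b_0 = \mu$. On $C_k$, the non-decreasing function $\mathbf{1}\{K \leq \alpha\}$ has the potential $\min\{K,\alpha\}$. By independence, $k$ applications of Proposition~\ref{prop:eliminate} produce a potential $\Phi$ for
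\begin{equation*}
g(y_0) \coloneqq \PP[K(y_0,Y_1,\ldots,Y_k) \leq \alpha], \qquad y_0 \in C_0 = \{-\mu,\mu\}.
\end{equation*}
Since $K(-\mu) = 1$ and $K(\mu) = 0$, the single edge of $C_0$ gives $g(-\mu) \leq \Phi(-\mu) - \Phi(\mu) \leq \alpha$. This is Inequality~\ref{eq:goal}.

The general case follows from the decomposition familiar from Skorokhod embedding. Let $\nu \neq \delta_0$ be a mean-zero law on $[-\mu,\infty)$, let $\check\nu$ be its reflection, and put $M \coloneqq \int_{b>0} b\,\nu(db) = \int_{a>0} a\,\check\nu(da)$. Then
\begin{equation*}
\nu = \nu[\{0\}]\,\delta_0 + \int_{0<a\leq\mu}\int_{b>0} \frac{b\,\delta_{-a} + a\,\delta_b}{a+b} \cdot \frac{a+b}{M}\,\nu(db)\,\check\nu(da),
\end{equation*}
as one checks by cancelling $a+b$. So the law of $(Y_1,\ldots,Y_n)$ is a mixture of product laws of the kind just treated, and Inequality~\ref{eq:goal} follows by integration.
\end{proof}

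\section{Conditional Optimality}

It remains to compare $\G$ with its competitors. We use Buehler's argument~\cite{Buehler} and the test laws chosen in~\cite{BL}:
\begin{equation*}
Q_{p,s} \coloneqq ((1-p)\delta_0 + p\delta_s)^{\otimes n}, \qquad p \in [0,1], \quad s \geq 0.
\end{equation*}

\begin{theorem}[Bissias and Learned-Miller~\cite{BL}]
\label{thm:main}
Let $\mathcal{Q} \subseteq \Qind$ contain every $Q_{p,s}$. Then
\begin{equation*}
\N(\x;\mathcal{Q}) = \G(\x) \qquad \text{for all } \x \in \Omega,
\end{equation*}
and $\G$ is conditionally optimal over $\mathcal{Q}$. Moreover, for each $\x \in \Omega$ and $\eta > 0$, some $Q_{p,s}$ satisfies $Q_{p,s}[\Omega(\x)] > \alpha$ and $\G(\x) \leq \mumax[Q_{p,s}] < \G(\x) + \eta$.
\end{theorem}

\begin{proof}
Fix $\x$ and let $s \coloneqq \alpha^{-1/n}\G(\x)$. By Proposition~\ref{prop:quantile}, the set $\Omega(\x)$ is closed and contains $(s,\ldots,s)$. Hence $Q_{p,s}[\Omega(\x)] \geq p^n > \alpha$ for every $p \in (\alpha^{1/n},1]$, while $\mumax[Q_{p,s}] = ps \downarrow \G(\x)$ as $p \downarrow \alpha^{1/n}$. This proves the last assertion and shows that $\N(\x;\mathcal{Q}) \leq \G(\x)$.

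Now let $\psi$ be consistent and $\mathcal{Q}$-valid, and let $Q \in \mathcal{Q}$ satisfy $Q[\Omega(\x)] > \alpha$. If $\psi(\x)$ exceeded $\mumax[Q]$, then $\psi$ would exceed $\mumax[Q]$ on all of $\Omega(\x)$, contradicting validity. Taking the infimum over $Q$ gives
\begin{equation*}
\psi(\x) \leq \N(\x;\mathcal{Q}) \leq \G(\x).
\end{equation*}
The statistic $\G$ is itself consistent, and it is $\mathcal{Q}$-valid by Theorem~\ref{thm:valid}. So it is the largest such $\psi$, and the choice $\psi = \G$ gives the stated equality.
\end{proof}

The case $\mathcal{Q} = \Qind$ is Theorem~7 of~\cite{BL}. The general case contains their Corollary~2, and in particular covers the i.i.d.\ and independent common-mean models.

\section{Conclusion}

The validity of Gaffke's bound follows from one inequality on the edges of a cube. It holds trivially for $\min\{K,\alpha\}$, and it survives when two-point variables are averaged out in increasing order of their downward deviation from the mean. Given validity, conditional optimality depends only on the value of the bound at constant samples.

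\section{Disclosure}

This note was written by an AI system. Theorems~\ref{thm:valid} and~\ref{thm:main} belong to the authors named in their headings. The contribution claimed here is the simpler proof, namely the potential argument of Proposition~\ref{prop:eliminate} and the computation in Proposition~\ref{prop:weights}.

\end{document}
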